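# Similarity Clustering with Outliers: A Short Proof of the Exact Recovery Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Korlakai Vinayak and Hassibi determined the range of the regularization parameter in which a convex program recovers planted clusters from a noisy similarity matrix with no, few or many outliers. We give a short proof of their three theorems, with the same thresholds and including the failure statements. One quadratic form governs every case. Writing $I-X$ as a graph Laplacian plus a diagonal matrix reduces success to an eigenvalue bound and to the signs of this form on the vectors $e_l$ and $e_l-e_m$. The same form is the slope of the objective when a single point is reassigned, which gives failure. No optimality system is solved, and the error probabilities are explicit.**

## I. Introduction

In similarity clustering, $n$ data points must be grouped using only a symmetric matrix $A$ of pairwise scores. The scores are noisy, the number of clusters is unknown, and some points, the *outliers*, belong to no cluster. For this task Korlakai Vinayak and Hassibi [1] proposed the program

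$$
\begin{aligned}
\underset{X}{\text{minimize}}\quad & f(X):=\tfrac12\|A-X\|_F^2+\lambda\operatorname{tr}X\\
\text{subject to}\quad & X\succeq0,\qquad X\ge0,\qquad X\mathbf 1\le\mathbf 1,
\end{aligned}\tag{I.1}
$$

where $\lambda>0$ and the last two constraints are entrywise. They found thresholds on $\lambda$, with exact constants, for recovery in a block model. Their argument constructs three families of dual variables from the KKT conditions and verifies that each is feasible. Related programs are analyzed either by such block-by-block constructions or by primal estimates that lose constant factors (Section V).

Our proof is shorter for three reasons:

1) The optimality system is replaced by two one-line identities, which hold with or without outliers. They also give uniqueness.
2) The three densities $\rho,\gamma,\eta$ of [1] all come from one quadratic form, so one Hoeffding bound handles them together.
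3) Failure is detected by the same form and needs no further estimate.

The proof is complete in Section III-E. Its only outside inputs are Hoeffding's inequality and a standard bound on the norm of a Wigner matrix. Section IV, on which the proof does not depend, examines values of $\lambda$ arbitrarily close to a threshold.

## II. Model

*Definition 2.1 (Similarity Block Model [1]):* The $n\ge2$ points are divided into clusters $C_1,\dots,C_K$ of sizes $n_1,\dots,n_K$ and a set of $n_{K+1}$ outliers. The matrix $A$ is symmetric, and its entries $A_{lm}\in[0,1]$, $l\ge m$, are independent with variance $\sigma^2$. The mean of $A_{lm}$ is $\mu_i$ when $l,m\in C_i$, and $\mu_{out}$ in all other cases.

We write $c_i$ for the indicator vector of $C_i$, $e_l$ for the standard basis vectors, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

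## III. Main Results

The matrix to be recovered is the orthogonal projection
$$X^*=\sum_{i=1}^K \frac{c_ic_i^T}{n_i}.$$
Let $\Lambda=2\sigma\sqrt n$. For clusters $i\ne j$, the *densities* of [1] are
$$
\rho_i=\mu_in_i,\qquad
\gamma_{ij}=\frac{\mu_i+\mu_j-2\mu_{out}}{1/n_i+1/n_j},\qquad
\eta_i=(\mu_i-2\mu_{out})n_i .
$$
Their minima are $\rho_{min},\gamma_{min},\eta_{min}$, with an empty minimum equal to $+\infty$. Also $n_{min}=\min_{i\le K}n_i$.

Each theorem specifies an interval for $\lambda$. We measure the position of $\lambda$ by two numbers:

- *Lower margin:* $g$ is $\lambda$ minus the left endpoint.
- *Upper margin:* $\delta=\min_d\,(d-\lambda-1)/N(d)$, where $d$ runs over the densities that enter the right endpoint. Here $N(\rho_i)=N(\eta_i)=n_i$ and $N(\gamma_{ij})=(1/n_i+1/n_j)^{-1}$.

Thus $\lambda$ is inside the interval exactly when $g>0$ and $\delta>0$, and beyond its right endpoint exactly when $\delta<0$.

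We say that Program I.1 *recovers* a matrix if that matrix is its unique optimum with probability at least
$$1-n^2e^{-\delta^2n_{min}/16}-n^2e^{-cg^3/\lambda},\tag{III.1}$$
where $c>0$ is a universal constant. It *fails to recover* the matrix if that matrix is not optimal with probability at least
$$1-e^{-\delta^2n_{min}/16}.\tag{III.2}$$

### A. No Outliers

**Theorem 1.** *Let $n_{K+1}=0$. Program I.1 recovers $X^*$ when*
$$\Lambda<\lambda<\min\{\rho_{min},\gamma_{min}\}-1,$$
*and fails to recover it when $\lambda$ exceeds the right endpoint.*

### B. Small Number of Outliers

**Theorem 2.** *Let $n_{K+1}\ge1$. Program I.1 recovers $X^*$ when*
$$\Lambda+\mu_{out}n_{K+1}<\lambda<\min\{\eta_{min},\gamma_{min}\}-1,$$
*and fails to recover it when $\lambda$ exceeds the right endpoint.*

### C. Large Number of Outliers

Regard the outliers as a cluster $C_{K+1}$ with $\mu_{K+1}=\mu_{out}$, and let $\tilde X=X^*+c_{K+1}c_{K+1}^T/n_{K+1}$. Let $\rho^{out}_{min}$ and $\gamma^{out}_{min}$ be the minimum densities over all $K+1$ clusters.

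In this case $n_{min}$ also counts $C_{K+1}$. That changes it by at most a constant factor in the regime of [1], where the outliers are at least comparable in number to a cluster.

**Theorem 3.** *Program I.1 recovers $\tilde X$ when*
$$\Lambda<\lambda<\min\{\rho^{out}_{min},\gamma^{out}_{min}\}-1,$$
*and fails to recover it when $\lambda$ exceeds the right endpoint.*

### D. Discussion

1) **Thresholds:** The three intervals are those of [1]. We place no restriction on $K$ or on the relative cluster sizes, and every parameter may depend on $n$.

2) **Probability:** In [1] the probability is written as $1-n^2\exp\{-\Omega(n_{min})\}$, and (III.1)–(III.2) make this explicit. Suppose that $\sigma$ and the mean gaps $d/N(d)$ are bounded below by positive constants, and that $\lambda$ stays a factor $1\pm\varepsilon$ away from the endpoints, for any fixed $\varepsilon>0$. Then $|\delta|=\Omega(1)$, and inside the interval $g^3/\lambda=\Omega(\Lambda^2)=\Omega(n)$, which gives the stated form. Section IV shows that the hidden constant must depend on the margins.

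### E. Proof

Theorem 3 is Theorem 1 applied to $K+1$ clusters, so we prove Theorems 1 and 2, and we do so together. Let $C_0$ be the set of outliers, possibly empty, and $c_0$ its indicator vector. Put
$$P=X^*,\qquad Q=I-P,\qquad a_0=0,\qquad a_i=c_i/n_i\quad(1\le i\le K).$$
Then $Pe_l=a_i$ for $l\in C_i$, including $i=0$. Define the quadratic form
$$h(v)=u^TA(2v-u)-(\lambda+1)\|u\|^2,\qquad\text{where } u=Pv.\tag{III.3}$$

**Lemma 1.** *Let $A$ be any symmetric matrix.*

*(a) If $Q(\lambda I-A)Q\succeq0$, and $h(e_l)\ge0$ and $h(e_l-e_m)\ge0$ for all $l,m$, then $P$ is the unique optimum.*

*(b) If $P$ is optimal, then $h(e_l-a_j)\ge0$ for all $l$ and all $0\le j\le K$.*

*Proof.* Let $G=P+\lambda I-A$ be the gradient of $f$ at $P$, so that
$$f(X)-f(P)=\langle G,X-P\rangle+\tfrac12\|X-P\|_F^2 .$$
The matrix of $h$ is $H=QGQ-G$. Indeed, $Qv=v-u$, $Pu=u$ and $u^Tv=\|u\|^2$ give $v^THv=-u^TG(2v-u)=h(v)$.

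(a) Every symmetric $X$ satisfies the two identities
$$\langle G,X-P\rangle=\langle QGQ,X\rangle+\langle H,I-X\rangle,\tag{III.4}$$
$$I-X=\sum_l\big(1-(X\mathbf 1)_l\big)\,e_le_l^T+\sum_{l<m}X_{lm}\,(e_l-e_m)(e_l-e_m)^T.\tag{III.5}$$
The first holds because $\operatorname{tr}H=-\langle G,P\rangle$, and the second by comparing entries.

Let $X$ be feasible. The coefficients in (III.5) are nonnegative, so $\langle H,I-X\rangle\ge0$. Both $X$ and $QGQ=Q(\lambda I-A)Q$ are positive semidefinite, so $\langle QGQ,X\rangle\ge0$. Hence $f(X)-f(P)\ge\frac12\|X-P\|_F^2$.

(b) Let $l\in C_i$ and $v=e_l-a_j$, so that $Qv=e_l-a_i$. If $i=j$, then $u=0$ and $h(v)=0$. Otherwise, move a fraction $t\in[0,1)$ of the point $l$ from $C_i$ to $C_j$. That is, set $y_i=c_i-te_l$, $y_j=c_j+te_l$, $y_k=c_k$ for all other $k$, and
$$X(t)=\sum_{k=1}^K\frac{y_ky_k^T}{\mathbf 1^Ty_k}.$$
This matrix is positive semidefinite and nonnegative, and $X(t)\mathbf 1=\sum_{k\ge1}y_k\le\mathbf 1$. So it is feasible, and $X(0)=P$.

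At $t=0$ the $j$th term has derivative $e_la_j^T+a_je_l^T-a_ja_j^T=e_le_l^T-vv^T$. Likewise the $i$th term has derivative $(Qv)(Qv)^T-e_le_l^T$. Each expression vanishes when its index is $0$, in which case the term is absent. Optimality of $P$ therefore gives
$$0\le\langle G,X'(0)\rangle=\langle G,\,(Qv)(Qv)^T-vv^T\rangle=h(v).\qquad\blacksquare$$

Now write $A=M+W$, where
$$M=\mathrm EA=\mu_{out}\mathbf 1\mathbf 1^T+\sum_{i=1}^K(\mu_i-\mu_{out})c_ic_i^T.$$
We need two standard bounds on the noise.

**Lemma 2.** *For fixed nonzero vectors $x,y$ and $t>0$,*
$$\Pr(x^TWy\ge t)\le\exp\big(-t^2/(\|x\|^2\|y\|^2)\big).\tag{III.6}$$
*If $g>0$, then*
$$\Pr(\|W\|>\Lambda+g)\le n^2e^{-cg^3/\lambda}.\tag{III.7}$$

*Proof.* The variables $W_{lm}$, $l\ge m$, are independent and centered, and each lies in an interval of length one. The squares of their coefficients in $x^TWy$ sum to at most $2\|x\|^2\|y\|^2$. So (III.6) is Hoeffding's inequality [2].

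By [3, Theorem 1.5], a symmetric matrix with independent centered entries of variance $\sigma^2$ and modulus at most $1$ satisfies
$$(\mathrm E\operatorname{tr}W^{2p})^{1/(2p)}\le n^{1/(2p)}\,2\sigma\sqrt n+C\sqrt p\,n^{1/p}$$
for every integer $p\ge1$, with $C$ universal. Take $p=\lfloor g^2/(4C^2)\rfloor$ and $c=1/(8C^2)$, and note that $\Lambda+g\le\lambda$. If $p=0$, the right side of (III.7) exceeds $1$. Otherwise, Markov's inequality bounds the left side by
$$n^2\Big(\frac{\Lambda+g/2}{\Lambda+g}\Big)^{2p}\le n^2e^{-pg/\lambda}\le n^2e^{-cg^3/\lambda}.\qquad\blacksquare$$

*Proof of Theorems 1 and 2.* Let $v$ be $e_l$ or $e_l-e_m$. If $u=Pv$ is zero, then $h(v)=0$. Up to the sign of $v$, the remaining cases are as follows, with $i,j\ge1$ and $i\ne j$.

| $v$ | $u$ | $u^TM(2v-u)$ | density $d$ |
|---|---|---|---|
| $e_l$, with $l\in C_i$ | $a_i$ | $\mu_i$ | $\rho_i$ |
| $e_l-e_m$, with $l\in C_i$, $m\in C_j$ | $a_i-a_j$ | $\mu_i+\mu_j-2\mu_{out}$ | $\gamma_{ij}$ |
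| $e_l-e_m$, with $l\in C_0$, $m\in C_j$ | $-a_j$ | $\mu_j-2\mu_{out}$ | $\eta_j$ |

In each row $\|u\|^2=1/N(d)$, so $\mathrm Eh(v)=(d-\lambda-1)/N(d)$. The last row occurs only in Theorem 2, and $\eta_j\le\rho_j$. Hence in both theorems the smallest of these means is $\delta$.

The fluctuation is $h(v)-\mathrm Eh(v)=u^TW(2v-u)$. Here $\|u\|^2\le2/n_{min}$ and $\|2v-u\|^2=4\|v\|^2-3\|u\|^2\le8$. By (III.6), for either sign,
$$\Pr\big(\pm(h(v)-\mathrm Eh(v))\ge|\delta|\big)\le e^{-\delta^2n_{min}/16}.\tag{III.8}$$

*Success.* Let $g,\delta>0$. By (III.8) and a union bound, all the $h(e_l)$ and $h(e_l-e_m)$ are nonnegative, except with probability at most $n^2e^{-\delta^2n_{min}/16}$. Since $Q\mathbf 1=c_0$ and $Qc_i=0$ for $i\ge1$, we have $QMQ=\mu_{out}c_0c_0^T$. Therefore
$$Q(\lambda I-A)Q\succeq(\lambda-\mu_{out}|C_0|-\|W\|)\,Q=(\Lambda+g-\|W\|)\,Q.$$
Now (III.7) and Lemma 1(a) give (III.1).

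*Failure.* Let $\delta<0$, and take $v$ from the table with $\mathrm Eh(v)=\delta$. In the first row, $v=e_l-a_0$. In the other rows, replace $e_m$ by $a_j$. This preserves $Pv$, $Mv$ and the bound $\|v\|^2\le2$, hence also the mean and (III.8). So $h(v)<0$ with probability at least (III.2), and in that event $P$ is not optimal by Lemma 1(b). $\blacksquare$

## IV. Behavior at the Thresholds

The statements in [1] do not say what the constant in $\Omega(n_{min})$ depends on. One could read it as independent of the margins. With $\sigma>0$ fixed, we show that this reading is false for success. For failure it is true, except in Theorem 2 with few outliers.

1) **Success needs an upper margin.** Take $K=1$, no outliers, fair $0/1$ entries, $n$ large and odd, and $\lambda=\rho_1-1-1/(4n)$. Since $(1-t)P$ is feasible for $0\le t\le 1$, optimality requires $\langle G,P\rangle\le0$, that is, $\mathbf 1^TW\mathbf 1\ge-1/4$. But $\mathbf 1^TW\mathbf 1$ is a symmetrically distributed odd multiple of $1/2$. So $P$ is optimal with probability at most $1/2$.

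2) **Success needs a lower margin.** In the same model, $P+txx^T$ is feasible for $x\perp\mathbf 1$ and small $t>0$. Optimality therefore requires $\lambda\ge\lambda_2(W)$, the second largest eigenvalue of $W$. By [4], $n^{1/6}(\lambda_2(W)-\Lambda)$ has the same limit law as in the Gaussian orthogonal ensemble, and this law gives positive mass to $(0,\infty)$. So at $\lambda=\Lambda+1/n$ the probability of failure does not tend to zero.

3) **Failure usually needs no margin.** Let $\delta<0$, and choose $i,j\in\{0,\dots,K\}$ so that $\mathrm Eh(e_l-a_j)=\delta$ for $l\in C_i$, as in the failure proof. Fix $S\subset C_i$ of size $\lfloor|C_i|/2\rfloor$. Split $u=a_i-a_j$ into its part $u'$ on $S$ and its part $u''$ off $S$, so that $\|u''\|^2\ge\|u\|^2/2$.

   The variables $e_l^TWu''$, $l\in S$, are independent of each other and of the $S\times S$ block of $W$. Their summands are bounded by $\|u\|^2$. By the Berry–Esseen theorem, for large $n_{min}$ each variable is at most $-\sigma\|u\|/2$ with probability at least $\Phi(-1/\sqrt2)-o(1)>1/5$, where $\Phi$ is the standard normal distribution function. The set $T$ of such $l$ thus has $|T|\ge|S|/10$, except with probability at most $e^{-|S|/50}$.

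   Let $w=|T|^{-1}\sum_{l\in T}e_l$. If $P$ is optimal, averaging Lemma 1(b) over $T$ gives
   $$\sigma\|u\|\le2u'^TWw-u^TW(a_i+a_j).$$
   By (III.6), the first term reaches $\sigma\|u\|/2$ with probability at most $e^{-\sigma^2|T|/16}$ given $T$. The second does so with probability at most $e^{-\sigma^2n_{min}/8}$. Hence $P$ is optimal with probability at most $3\exp\{-\Omega(\min(n_{min},|C_i|))\}$, uniformly in $\delta<0$. This covers Theorems 1 and 3, and Theorem 2 when $n_{K+1}=\Omega(n_{min})$.

4) **With one outlier, failure needs a margin.** Take $K=1$, let point $n$ be the only outlier, and let $\mu_1=3/4$, $\mu_{out}=1/4$, $W_{lm}=\pm1/4$ and $\lambda=\eta_1=(n-1)/4$. For $l<n$,
   $$h(e_l-e_n)=h(e_n-a_1)+\xi_l,\qquad \xi_l=2a_1^TW(e_l-a_1).$$
   With $\xi_n=0$, we have $Q\xi=\xi$, $Qe_n=e_n$ and $\|\xi\|\le2\|W\|$. The contribution of $\xi$ to (III.4) is thus $\xi^TXe_n\ge-2\|W\|\operatorname{tr}(QXQ)$. The term $\langle QGQ,X\rangle$ absorbs it once $\lambda\ge1/4+3\|W\|$. With probability tending to one, this inequality holds and all $h(e_l)\ge0$. Then $P$ is optimal whenever $h(e_n-a_1)\ge0$. By the central limit theorem this has probability tending to $1/2$, although $\lambda>\eta_1-1$.

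## V. Related Works

**Convex Programs for Similarity Clustering:** The model, the program and the thresholds in Theorems 1–3 are due to [1]. That work builds on Ames [5], who treats a known number of clusters with a relaxation close to that of Peng and Wei [6]. In [5] the multipliers are obtained from linear systems, one for each block, and estimated by a perturbation argument.

**Explicit Dual Certificates:** Closed-form certificates for Peng–Wei-type programs appear in [7]–[9]. The closest argument to ours is that of Yan, Sarkar and Cheng [9], for a trace-penalized program on graphs. They define the multipliers block by block and then verify the KKT conditions. Their theorem has unspecified constants, and covers neither outliers nor a matching failure threshold.

Compressing by $Q$ is not a new idea: the semidefinite multiplier of [9] has this form. Lemma 1(a) can also be read as a certificate, namely $Y=QGQ$, $\nu_l=h(e_l)/2$ and $Z_{lm}=h(e_l-e_m)/2$ in the notation of [1]. The simplification is that the standard Laplacian expansion (III.5) produces all the scalar multipliers as values of one form. The block formulas, the complementary slackness checks and the separate treatment of outliers all disappear.

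**Primal Arguments:** Bunea, Giraud, Royer and Verzelen [10] and Royer [11] avoid duality, and they too split the noise using $Q$. They bound the pieces against the $\ell_1$ mass of $X$ outside the clusters, which costs constant factors. Identity (III.4) loses nothing, and so yields the exact thresholds.

**Necessary Conditions:** Li et al. [8] give a necessary condition for exactness of the Peng–Wei relaxation. Our Lemma 1(b) is an infinitesimal version of the single-point move of Hartigan's $k$-means method [12], made within the soft-assignment matrices of [13]. For Gram matrices, the values $h(e_l-a_j)$ correspond to the classification margins that Chen and Yang [14] use for Gaussian mixtures.

## VI. Conclusions

The recovery thresholds of Program I.1 have two sources. The lower threshold keeps $Q(\lambda I-A)Q$ positive semidefinite. The upper threshold is the value of $\lambda$ at which moving a fraction of one point starts to lower the objective on average. Moving the point out of its cluster gives $\rho$, moving it to another cluster gives $\gamma$, and moving an outlier into a cluster gives $\eta$. Lemma 1 holds for every symmetric matrix, so the argument applies to other noise models once bounds like those of Lemma 2 are available.
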